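\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[onehalfspacing]{setspace}
\usepackage{lmodern, amsmath, amssymb, amsthm, enumerate}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Po}{Po}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Exact Likelihood and Panel Data Estimation of Individual Demand in Markets with Many Goods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how discrete choice demand can be estimated when the tastes of single consumers move market prices. We consider a competitive market in which each consumer buys at most one unit, idiosyncratic tastes are independent across consumers and of supply, and trade occurs at the highest market-clearing prices. For random utility models with continuously distributed additive tastes, we find the exact joint distribution of prices and choices for any number of consumers and goods. The likelihood is the usual one times a determinant. It involves supply only through the list of goods whose price is set by a marginal buyer, such as sold-out goods. For logit demand with common coefficients, under boundedness and rank conditions, the usual estimator is consistent if and only if the number of these goods per consumer goes to zero. When the list is observed, adding one term to the log likelihood gives an asymptotically normal and efficient estimator from a single market, without instruments or a model of costs. A related two-period estimator is consistent with a fixed effect for every consumer--good pair.
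\end{abstract}

\section{Introduction}

Discrete choice demand is often estimated as if prices did not depend on the idiosyncratic tastes of the consumers in the data. The usual justification is that each consumer is small. Following Kennan (1989), Moon and Newey (2026) make this precise for one good with linear demand and supply. If idiosyncratic tastes are unrelated to each other and to supply shocks, then with $M$ consumers the simultaneity bias of panel estimators is of order $1/M$. They conjecture that logit estimators are approximately correct for the same reason, and they leave general supply open.

This paper determines the effect of simultaneity on discrete choice exactly, and shows how to remove it. We keep the independence condition. We allow any number of indivisible goods and arbitrary competitive supply schedules, and we suppose that trade occurs at the highest market-clearing prices. Some of these prices equal the cost of a further unit. The others have been raised until a buyer is indifferent, and we call them \emph{buyer-set}. When each good has a constant marginal cost up to a capacity, the buyer-set prices are those of the goods that sell out.

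There are three results. The first is that the joint density of prices and choices is
\[
\text{(product of individual choice probabilities)}\times\text{(a determinant)}.
\]
The determinant has one row for each buyer-set price and contains only choice probabilities and their price derivatives. The formula holds in every finite market. It covers logit, nested logit, probit, random coefficients and income effects. Costs do not appear in it.

The second result is for logit demand with common coefficients in one large market, under boundedness and rank conditions. The usual estimator understates price sensitivity by an amount whose exact order is the number of buyer-set prices per consumer. With a fixed number of goods this is $O(1/M)$, as the linear model suggests. When goods are numerous and come in small quantities, as houses do, the bias persists however large the market is. The remedy is to maximize
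\[
\text{(logit log likelihood)}+\text{(number of buyer-set prices)}\times\log\text{(price coefficient)}.
\]
This objective is concave. Its maximizer is asymptotically normal, and it is as precise as if the supply schedules were known.

The third result is for panel data. With two periods we give a consistent estimator of the logit coefficients when there is a fixed effect for every consumer--good pair. The fixed effects are bounded after a normalization and may be related to supply in any way.

These results have limits. As in Moon and Newey (2026), unobserved time-varying shocks to a good's quality are excluded. Such shocks are the reason for instruments in Berry, Levinsohn, and Pakes (1995) and Berry and Haile (2024). We assume that all consumers in the market are observed. The choice of the highest prices is a substantive assumption, and we make no claim about other selections.

Several literatures are related. The determinant is the discrete choice counterpart of the Jacobian in Haavelmo's (1943) likelihood for simultaneous equations. His change of variables is unavailable here, because demand is a step function and tastes cannot be recovered from outcomes. Baker and George (2026) study a different Jacobian, from the inversion of market shares in nested logit. Gabaix and Koijen (2024) use the price impact of idiosyncratic shocks in linear models. Dubois, Griffith, and O'Connell (2020) and Chernozhukov et al.\ (2026) estimate individual demand from panels, and Bayer, Ferreira, and McMillan (2007) apply logit demand to individual houses. With one good in fixed supply our formula is the order statistic density used for auctions (Athey and Haile, 2002).

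The market is the assignment model of Shapley and Shubik (1971) and Demange and Gale (1985). Econometric work on that model mostly uses a continuum of agents and excludes shocks specific to a pair of agents; see Choo and Siow (2006), Dupuy and Galichon (2022), and Chiappori, Nguyen, and Salani\'e (2026). Menzel (2015) allows such shocks in large markets without prices. The closest mathematical work is Mordant (2026). For the square assignment problem with i.i.d.\ costs, he obtains the exact density of an extreme dual solution from a shortest-path tree and the matrix-tree theorem. Our first proof uses the same two devices. What is new is the formula in terms of choice probabilities for general preferences and supply, the absence of costs from it, and the estimation results.

Section \ref{sec2} gives the exact likelihood. Section \ref{sec3} treats the logit model and Section \ref{sec4} adds fixed effects. All proofs are in the Appendix.

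\section{A Discrete Choice Model with Market-Clearing Prices}\label{sec2}

Consider one market in one period, with consumers $i=1,\dots,M$ and goods $j=1,\dots,J$. Each consumer buys one unit of one good or takes the outside option $j=0$. At prices $p$, utilities are
\[
u_{ij}(p)=v_{ij}(p_j,\omega_i)+\eta_{ij},\qquad u_{i0}(p)=\eta_{i0}.
\]
Here $\eta_i=(\eta_{i0},\dots,\eta_{iJ})$ are idiosyncratic tastes and $\omega_i$ is any further heterogeneity, such as random coefficients. We condition throughout on covariates and fixed effects, which are absorbed in the functions $v_{ij}$. The object of interest is the probability $s_{ij}(p)$ that $i$ would choose $j$ if prices were fixed at $p$.

The $q$th unit of good $j$ has marginal cost $c_{jq}$, where $c_{j1}\le c_{j2}\le\cdots$. The first cost is finite and later ones may be $+\infty$. Put $c_{j0}=-\infty$. An assignment $\mu$ gives each consumer an alternative $\mu(i)$, and $q_j$ is the number assigned to $j$. A pair $(\mu,p)$ is an \emph{equilibrium} if each $\mu(i)$ maximizes $i$'s utility at $p$ and
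\[
c_{j,q_j}\le p_j\le c_{j,q_j+1},\qquad j=1,\dots,J.
\]

\begin{assumption}\label{ass1}
\begin{enumerate}[(i)]
\item Each $v_{ij}(\cdot,\omega_i)$ has a continuous, negative derivative on $\mathbb R$ and tends to $-\infty$ as price goes to $\infty$;
\item the pairs $(\omega_i,\eta_i)$ are independent across $i$ and jointly independent of the costs, and $\eta_i$ has a positive density given $\omega_i$;
\item the observed price vector $P$ is the coordinatewise highest equilibrium price vector.
\end{enumerate}
\end{assumption}

Part (ii) is the analog of the key condition of Moon and Newey (2026). Consumers need not be identically distributed, and costs may depend on each other and on the fixed effects. Part (iii) says that sellers charge as much as market clearing permits. With one good in fixed supply it is pricing at the lowest accepted bid. In the assignment game it is the outcome of the price-posting procedure of P\'erez-Castrillo and Sotomayor (2002). A good that does not sell is offered at $c_{j1}$.

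The goods with buyer-set prices are
\[
B=\{j:P_j<c_{j,q_j+1}\}.
\]
Densities for $(\mu,P)$ are taken with respect to the following measure. We use counting measure for $\mu$. Given $\mu$, we use for each $p_j$ Lebesgue measure on $(c_{j,q_j},c_{j,q_j+1})$, where $j\in B$, plus a unit mass at $c_{j,q_j+1}$ if it is finite, where $j\notin B$. This measure does not depend on preferences.

\begin{theorem}\label{thm1}
Suppose Assumption \ref{ass1} holds. Then a highest equilibrium price vector exists and its assignment is almost surely unique. Given the costs, $(\mu,P)$ has density
\begin{equation}\label{eq:lik}
\Big[\prod_{i=1}^M s_{i\mu(i)}(p)\Big]\det\,(L_{jk})_{j,k\in B},
\qquad
L_{jk}=-\sum_{i:\,\mu(i)=j}\frac{\partial s_{ik}(p)/\partial p_j}{s_{ij}(p)}.
\end{equation}
The derivatives exist almost everywhere, and an empty determinant equals one.
\end{theorem}

The bracket in \eqref{eq:lik} is the likelihood that treats prices as exogenous, so the determinant carries the whole effect of simultaneity. It arises as follows. Each buyer-set price is held down by one buyer who is about to switch. Following these switches from good to good leads either to the outside option or to a good priced at cost. The econometrician sees neither the marginal buyers nor their second choices, and the determinant sums over all the possibilities.

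Costs affect which outcomes can occur, but they do not enter \eqref{eq:lik}. The likelihood ratio between any two demand specifications is therefore a function of $(\mu,P,B)$ alone. If $B$ is observed, \eqref{eq:lik} is an exact likelihood for demand whatever the distribution of costs. With constant marginal costs and observed capacities, $B$ is observed, since it is the set of sold-out goods.

Suppose now that tastes are i.i.d.\ Type I extreme value and $v_{ij}=\delta_{ij}-\alpha_{ij}p_j$, with nonrandom $\delta_{ij}$ and $\alpha_{ij}>0$. Then $\partial s_{ik}/\partial p_j=-\alpha_{ij}s_{ij}(1\{j=k\}-s_{ik})$, and so
\begin{equation}\label{eq:logitdet}
\det L=\det(I-S)\prod_{j\in B}\ \sum_{i:\,\mu(i)=j}\alpha_{ij},
\qquad
S_{jk}=\frac{\sum_{i:\,\mu(i)=j}\alpha_{ij}s_{ik}(p)}{\sum_{i:\,\mu(i)=j}\alpha_{ij}},\quad j,k\in B.
\end{equation}
In the markets studied next, $\log\det(I-S)$ stays bounded as the market grows. The logarithm of the product can be as large as the log likelihood itself.

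\section{A Logit Demand Model with Many Goods}\label{sec3}

In this section we observe one market in periods $t=1,\dots,T$, where $T=1$ is allowed, and let $M\to\infty$. Utilities are
\[
u_{ijt}=\xi_{ij}+x_{ijt}'\beta_0-\alpha_0p_{jt}+\eta_{ijt},\qquad u_{i0t}=\eta_{i0t}.
\]
The covariates $x_{ijt}$ have fixed dimension. The number of goods, the covariates, the $\xi_{ij}$ and the costs $c_{jqt}$ may all change with $M$. Write $\theta=(\beta',\alpha)'$, $z_{ijt}=(x_{ijt}',-P_{jt})'$ and $\iota=(0,\dots,0,1)'$. From here on $C$ and $\kappa$ denote large and small positive constants that do not depend on $M$.

\begin{assumption}\label{ass2}
\begin{enumerate}[(i)]
\item The $\eta_{ijt}$ are i.i.d.\ Type I extreme value and independent of the covariates, the $\xi_{ij}$ and the costs of all periods, on which we condition;
\item each period's prices are the highest equilibrium prices;
\item $J\le CM$, $\|x_{ijt}\|\le C$, $c_{j1t}\ge -C$, and $|\xi_{ij}-\log\pi_j|\le C$ for some positive weights with $\sum_{j=1}^J\pi_j=1$;
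\item $\theta_0$ is interior to a compact convex set $\Theta$ on which $\alpha>0$.
\end{enumerate}
\end{assumption}

The weights $\pi_j$ measure the sizes of the goods and keep the outside share from vanishing as $J$ grows. In this section the $\xi_{ij}$ are known. The leading case is $\xi_{ij}=-\log J$, which only normalizes the intercept. Nothing is assumed about the supply schedules beyond a lower bound on costs.

Let $n=MT$, and let $b=\sum_t|B_t|$ be the number of buyer-set prices. Let $\ell(\theta)$ be the usual logit log likelihood, and define
\[
\tilde\theta\in\arg\max_{\Theta}\ \ell(\theta),\qquad
\hat\theta\in\arg\max_{\Theta}\ \{\ell(\theta)+b\log\alpha\}.
\]
Minus the Hessian of the second objective is $H(\theta)=-\nabla^2\ell(\theta)+b\,\iota\iota'/\alpha^2$.

\begin{theorem}\label{thm2}
Suppose Assumption \ref{ass2} holds, the $\xi_{ij}$ are known, and $T/M\to0$. Suppose also that the smallest eigenvalue of $H(\theta_0)/n$ exceeds a positive constant with probability approaching one.
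\begin{enumerate}[(a)]
\item $H(\hat\theta)^{1/2}(\hat\theta-\theta_0)\to_dN(0,I)$. Along any subsequence on which $E[H(\theta_0)]/n$ converges, the model with known costs is locally asymptotically normal and $\hat\theta$ is efficient in it.
\item With probability approaching one,
\[
\kappa\,\frac bn\ \le\ \hat\alpha-\tilde\alpha\ \le\ \|\hat\theta-\tilde\theta\|\ \le\ C\,\frac bn .
\]
Hence $\tilde\theta$ is consistent if and only if $b/n\to_p0$, and $\sqrt n(\tilde\theta-\hat\theta)\to_p0$ if and only if $b/\sqrt n\to_p0$. If $b/n\to_p0$, then
\begin{equation}\label{eq:bias}
\tilde\theta-\hat\theta=-\frac b{\alpha_0}H(\theta_0)^{-1}\iota+o_p(b/n).
\end{equation}
\item Suppose that in every period at least $\kappa M$ goods have $\pi_j\ge\kappa/M$, $c_{j1t}\le C$, and at most $C$ units with finite cost. Then $b/n$ exceeds a positive constant with probability approaching one, so $\tilde\theta$ is inconsistent.
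\end{enumerate}
\end{theorem}

Since $b/n\le J/M$, the bias of the usual estimator is at most of order $J/M$. This confirms the conjecture of Moon and Newey (2026) for the present model when $J$ is small relative to $M$. Part (c) shows that a large $M$ is not enough by itself. When the expansion \eqref{eq:bias} applies, it gives a diagnostic that needs only standard output. The proportional bias in the price coefficient is about $b$ divided by the square of its $t$-statistic.

As an example, take one period, $J<M$ identical houses, and a constant as the only covariate. Consider a sample in which every house sells. After concentrating out the constant, $\ell$ equals
\[
-\alpha\sum_jP_j-J\log\sum_je^{-\alpha P_j}
\]
up to a term free of $\alpha$. Its unrestricted maximizer is $\alpha=0$, because expensive houses sell as often as cheap ones. Adding $J\log\alpha$ turns it into the concentrated log likelihood of an extreme value sample of prices with scale $1/\alpha$. The corrected estimator thus uses the fact that a house is expensive when some buyer likes it.

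If $b$ is not observed, it still lies between zero and the number of good--period pairs with positive sales. The maximizer $\hat\alpha$ is nondecreasing in $b$, so using these two values brackets it.

In the example, all price dispersion is attributed to idiosyncratic tastes. That would be wrong if houses differed in unobserved quality. We now use panel data to allow for such differences.

\section{A Logit Demand Model with Fixed Effects}\label{sec4}

In this section $T=2$ and the $\xi_{ij}$ are unknown. They include the quality of each good and each consumer's persistent taste for it. A period dummy may be included in $x_{ijt}$.

Removing the fixed effects does not remove the bias. For instance, suppose price is the only regressor and each good sells the same quantity in both periods. Then the score of Chamberlain's (1980) conditional logit at $\alpha=0$, which is proportional to $\sum_j(q_{j1}-q_{j2})(P_{j1}-P_{j2})$, is exactly zero.

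Let $y_{ijt}$ indicate that $i$ chooses $j$ in period $t$. Let $\rho_{jt}=1/q_{jt}$ if $j\in B_t$ and $\rho_{jt}=0$ otherwise. Define
\[
g(\theta)=\frac1M\sum_{t\ne t'}\sum_{i=1}^M\sum_{j=1}^J
y_{ijt}\,y_{i0t'}\,e^{\theta'z_{ijt'}}\Big(z_{ijt}-z_{ijt'}+\frac{\rho_{jt}}{\alpha}\,\iota\Big),
\qquad
\check\theta\in\arg\min_\Theta\|g(\theta)\|,
\]
where $(t,t')$ runs over $(1,2)$ and $(2,1)$. This moment uses the consumers who buy in exactly one period. Without the $\rho_{jt}$ term it is a quasi-difference of the kind used by Chamberlain (1992) and Wooldridge (1997). The extra term accounts for the fact that one of the $q_{jt}$ buyers set the price.

\begin{assumption}\label{ass3}
For some constant $\bar p$, with probability approaching one the smallest eigenvalue of
\[
\frac1M\sum_{i=1}^M\sum_{j=1}^J\pi_j\,1\{P_{j1},P_{j2}\le\bar p\}\,(z_{ij1}-z_{ij2})(z_{ij1}-z_{ij2})'
\]
exceeds a positive constant.
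\end{assumption}

Assumption \ref{ass3} says that the differenced regressors are not collinear. It does not matter whether the price changes come from costs or from idiosyncratic tastes.

\begin{theorem}\label{thm3}
Suppose Assumptions \ref{ass2} and \ref{ass3} hold with $T=2$. Then $\check\theta\to_p\theta_0$ as $M\to\infty$.
\end{theorem}

The theorem allows $MJ$ fixed effects while using $2M$ choices from one market. It applies both when each consumer's effect on prices vanishes and when it does not.

\section{Conclusion}

When tastes are independent across consumers and of supply, and trade occurs at the highest clearing prices, simultaneity multiplies the discrete choice likelihood by an explicit determinant. In the logit model of Section \ref{sec3}, the resulting bias is governed by the number of buyer-set prices per consumer. If those prices can be identified in the data, the bias can be removed without instruments, with or without fixed effects.

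Theorem \ref{thm1} covers random and individual-specific price coefficients, but our large-market results are for common coefficients. Extending them is open. So are the limit distribution of $\check\theta$ and the treatment of other price-setting rules.

\section*{References}
{\small\singlespacing
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Athey, S. and P. Haile (2002). Identification of standard auction models. \emph{Econometrica} 70.
\item Baker, M. and L. George (2026). Demand estimation with variable choice sets: A likelihood correction for nested logit. arXiv:2609.12987.
\item Barvinok, A. (2016). \emph{Combinatorics and Complexity of Partition Functions}. Springer.
\item Bayer, P., F. Ferreira, and R. McMillan (2007). A unified framework for measuring preferences for schools and neighborhoods. \emph{Journal of Political Economy} 115.
\item Berry, S. and P. Haile (2024). Nonparametric identification of differentiated products demand using micro data. \emph{Econometrica} 92.
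\item Berry, S., J. Levinsohn, and A. Pakes (1995). Automobile prices in market equilibrium. \emph{Econometrica} 63.
\item Bregman, L. (1973). Some properties of nonnegative matrices and their permanents. \emph{Soviet Mathematics Doklady} 14.
\item Chaiken, S. (1982). A combinatorial proof of the all minors matrix tree theorem. \emph{SIAM Journal on Algebraic and Discrete Methods} 3.
\item Chamberlain, G. (1980). Analysis of covariance with qualitative data. \emph{Review of Economic Studies} 47.
\item Chamberlain, G. (1992). Comment: Sequential moment restrictions in panel data. \emph{Journal of Business and Economic Statistics} 10.
\item Chernozhukov, V., B. Deaner, Y. Gao, J. Hausman, and W. Newey (2026). Linear estimation of structural and causal effects for nonseparable panel data. arXiv:2607.28291.
\item Chiappori, P.-A., D. L. Nguyen, and B. Salani\'e (2026). The econometrics of matching with transferable utility: A progress report. arXiv:2604.16127.
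\item Choo, E. and A. Siow (2006). Who marries whom and why. \emph{Journal of Political Economy} 114.
\item Demange, G. and D. Gale (1985). The strategy structure of two-sided matching markets. \emph{Econometrica} 53.
\item Dubois, P., R. Griffith, and M. O'Connell (2020). How well targeted are soda taxes? \emph{American Economic Review} 110.
\item Dupuy, A. and A. Galichon (2022). A note on the estimation of job amenities and labor productivity. \emph{Quantitative Economics} 13.
\item Gabaix, X. and R. Koijen (2024). Granular instrumental variables. \emph{Journal of Political Economy} 132.
\item Haavelmo, T. (1943). The statistical implications of a system of simultaneous equations. \emph{Econometrica} 11.
\item Kennan, J. (1989). Simultaneous equations bias in disaggregated econometric models. \emph{Review of Economic Studies} 56.
\item Menzel, K. (2015). Large matching markets as two-sided demand systems. \emph{Econometrica} 83.
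\item Moon, S. and W. Newey (2026). Panel data estimation of individual demand in markets with many consumers. arXiv:2606.11047.
\item Mordant, G. (2026). A central limit theorem for the random assignment problem. arXiv:2608.05123.
\item P\'erez-Castrillo, D. and M. Sotomayor (2002). A simple selling and buying procedure. \emph{Journal of Economic Theory} 103.
\item Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique.
\item Shapley, L. and M. Shubik (1971). The assignment game I: The core. \emph{International Journal of Game Theory} 1.
\item Sinkhorn, R. (1964). A relationship between arbitrary positive matrices and doubly stochastic matrices. \emph{Annals of Mathematical Statistics} 35.
\item van der Vaart, A. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Wooldridge, J. (1997). Multiplicative panel data models without the strict exogeneity assumption. \emph{Econometric Theory} 13.
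\end{list}}

\appendix
\section{Appendix}

\subsection*{Proof of Theorem \ref{thm1}}

Fix the costs. Let $O_i(p)$ be the set of $i$'s best alternatives, and let
\[
m_j(p)=\#\{q\ge1:c_{jq}<p_j\},\qquad m_j^+(p)=\#\{q\ge1:c_{jq}\le p_j\}.
\]
The supply condition is $m_j\le q_j\le m_j^+$. For a set $W$ of goods, let $I_W=\{i:O_i(p)\subseteq W\}$, and write $q(W)$ and $m^+(W)$ for sums over $W$.

Given a utility-maximizing assignment at $p$, draw an arrow from good $j$ to $k\ne j$ if some buyer of $j$ has $k\in O_i(p)$. Call $k$ a \emph{root} if $k=0$ or $q_k<m_k^+$. In an equilibrium the roots are exactly the alternatives outside $B$. Call an equilibrium \emph{anchored} if from every good some path of arrows, possibly empty, leads to a root. Steps 1 and 2 establish a characterization of extreme prices that goes back to Demange and Gale (1985).

\emph{Step 1: An anchored equilibrium exists.} Let $\mathcal G$ be the set of $p$ with $p_j\ge c_{j1}$ for all $j$ at which some utility-maximizing assignment has $q_j\ge m_j(p)$ for all $j$. This set contains $(c_{j1})_j$ and is closed. It is bounded, since either $p_j=c_{j1}$ or someone weakly prefers $j$ to the outside option. Let $p$ maximize $\sum_jp_j$ on $\mathcal G$. We claim that
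\begin{equation}\label{eq:hall}
|I_W|<m^+(W)\qquad\text{for every nonempty set $W$ of goods.}
\end{equation}

Suppose this fails for $W$. Consider price increases $\delta\ge0$ supported on $W$ with $\sum_j\delta_j=\epsilon$. For small $\epsilon$, we have $O_i(p+\delta)\subseteq O_i(p)$, and $m_j(p+\delta)=m_j^+(p)$ whenever $\delta_j>0$. Let consumers choose lotteries over $O_i(p+\delta)$. Let an auctioneer choose $\delta$ to maximize $\sum_{j\in W}\delta_j(\bar q_j-m_j^+(p))$, where $\bar q_j$ is expected demand. Kakutani's theorem gives a joint solution. Since $\bar q(W)\ge|I_W|\ge m^+(W)$, this solution has $\bar q_j\ge m_j^+(p)$ on the support $W'$ of $\delta$.

By Hall's theorem we can therefore give each $j\in W'$ its own $m_j^+(p)$ consumers who find $j$ best at $p+\delta$. These consumers have $O_i(p)\subseteq W'$. So they include no one who was assigned outside $W'$ at $p$, and those others can keep their choices, which remain optimal. Give any remaining consumer a best alternative. This shows $p+\delta\in\mathcal G$, a contradiction.

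Now among the utility-maximizing assignments at $p$ with $q_j\ge m_j$ for all $j$, take one that minimizes $\sum_j\max(q_j-m_j^+,0)$. Suppose the set $W$ reachable from some good contained no root. All buyers of $W$ would lie in $I_W$, giving $|I_W|\ge q(W)\ge m^+(W)$, contrary to \eqref{eq:hall}. Hence a root is always reachable. If $q_j>m_j^+$, moving one buyer along each arrow of a simple path from $j$ to a root would lower the minimized sum. Thus we have an anchored equilibrium.

\emph{Step 2: Anchored prices are highest.} Let $(\mu,p)$ be anchored and let $(\mu',p')$ be any equilibrium. Suppose $W=\{j:p_j'>p_j\}$ is not empty. Anyone who buys in $W$ at $p'$ has $O_i(p)\subseteq W$. Therefore
\[
m^+(W)\le\sum_{j\in W}m_j(p')\le q'(W)\le|I_W|\le q(W)\le m^+(W).
\]
Equality holds throughout. So $W$ contains no root and no arrow leaves $W$, a contradiction.

\emph{Step 3: Change of variables.} A \emph{configuration} consists of an assignment $\mu$, a set $B$ of goods, and for each $j\in B$ a buyer $i_j$ of $j$ and an alternative $k_j\ne j$, such that the arrows $j\to k_j$ form no cycle. The consumers $i_j$ are distinct. The configuration \emph{occurs} if there is an equilibrium $(\mu,p)$ with buyer-set goods $B$ in which each $i_j$ is indifferent between $j$ and $k_j$. By Step 1 some configuration occurs, and by Step 2 its price vector is $P$.

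Fix a configuration, so that $p_j=c_{j,q_j+1}$ for $j\notin B$. Hold fixed the $\omega_i$ and all tastes other than $(\eta_{i_jj})_{j\in B}$. The indifference conditions read
\[
\eta_{i_jj}=u_{i_jk_j}(p)-v_{i_jj}(p_j,\omega_{i_j}),\qquad j\in B.
\]
Order $B$ by distance from the roots. The map from $(p_j)_{j\in B}$ to these tastes is then triangular and one-to-one, with Jacobian $\prod_{j\in B}|\partial v_{i_jj}/\partial p_j|$. In the new variables, the configuration occurs exactly when three conditions hold:
\begin{itemize}
\item $p_j\in[c_{j,q_j},c_{j,q_j+1})$ for each $j\in B$;
\item each $i_j$ finds $k_j$ best among the alternatives other than $j$;
\item every other consumer $i$ finds $\mu(i)$ best.
\end{itemize}

At given $p$ the last two conditions separate across consumers. Integrating out $(\omega_i,\eta_i)$ gives $s_{i\mu(i)}(p)$ for a consumer in the last group. For $i=i_j$ and $k=k_j$ it gives
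\begin{equation}\label{eq:flow}
E\Big[\Big|\frac{\partial v_{ij}}{\partial p_j}\Big|\int 1\{u_{ik}\ge u_{il}\text{ for all }l\ne j\}\,
\zeta_i(u_{ik}-v_{ij},\eta_{i,-j}\mid\omega_i)\,d\eta_{i,-j}\Big],
\end{equation}
where $\zeta_i$ is the conditional density of $(\eta_{ij},\eta_{i,-j})$. On the other hand,
\[
s_{ik}(p)=E\Big[\int1\{u_{ik}\ge u_{il}\text{ for all }l\ne j\}\int_{-\infty}^{u_{ik}-v_{ij}}\zeta_i\,d\eta_{ij}\,d\eta_{i,-j}\Big],
\]
and only $v_{ij}$ depends on $p_j$ here. By Tonelli's theorem, for every value of the other prices $s_{ik}$ is absolutely continuous in $p_j$ with derivative \eqref{eq:flow}. The configuration therefore contributes the density
\begin{equation}\label{eq:config}
\prod_is_{i\mu(i)}(p)\ \prod_{j\in B}\frac{\partial s_{i_jk_j}(p)/\partial p_j}{s_{i_jj}(p)}.
\end{equation}

\emph{Step 4: Summation.} In the new variables, any further indifference is a null event, and so is $p_j=c_{j,q_j}$ for $j\in B$. Outside these events, any equilibrium assignment at $P$ has the same quantities on $B$. It can differ from $\mu$ only by moving some of the $i_j$ to $k_j$. If any move, take such a $j$ farthest from the roots. That good loses a buyer and gains none, which is impossible. So the assignment and the configuration are almost surely unique, and we may add \eqref{eq:config} over configurations.

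Summing over the $i_j$ turns the second product into $\prod_{j\in B}(-L_{jk_j})$, with $L_{jk}$ defined as in \eqref{eq:lik} for all $k=0,\dots,J$. Since shares add to one, $\sum_{k=0}^JL_{jk}=0$. For a matrix with zero row sums, the matrix-tree theorem (Chaiken, 1982) states that $\det(L_{jk})_{j,k\in B}$ is the sum of $\prod_{j\in B}(-L_{jk_j})$ over all cycle-free choices of the $k_j$. This gives \eqref{eq:lik}. \qed

\subsection*{Two Lemmas for the Logit Model}

Both lemmas concern one period under Assumption \ref{ass2}, and we drop $t$. Constants may change from line to line. The results hold along every sequence of markets and arrays that obey the stated bounds, and hence uniformly over them. Unless otherwise noted, $s_{ij}$ is evaluated at $P$ and $\theta_0$.

We begin with some bounds. Consider any logit utilities $\delta_{ij}-\alpha_{ij}p_j$ with $|\delta_{ij}-\log\pi_j|\le C$ and $\kappa\le\alpha_{ij}\le C$. Since $P_j\ge c_{j1}\ge-C$, their shares satisfy
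\begin{equation}\label{eq:bounds}
s_{i0}\ge\kappa,\qquad s_{ij}(1+|P_j|)^3\le C\pi_j.
\end{equation}
The matrix $S$ in \eqref{eq:logitdet} is thus nonnegative, with row sums at most $1-\kappa$ and $S_{kj}\le C\pi_j$. It follows that $\tr S^m=\sum_{j,k}(S^{m-1})_{jk}S_{kj}\le C(1-\kappa)^{m-1}$. So
\begin{equation}\label{eq:r}
r=\log\det(I-S)=-\sum_{m\ge1}\frac{\tr S^m}{m}\in[-C,0].
\end{equation}
In the model indexed by $\theta$ we also have $\|\nabla S_{kj}\|\le C\pi_j$. The nonnegative matrix $(I-S)^{-1}$ has row sums at most $1/\kappa$, so $\nabla r=-\tr[(I-S)^{-1}\nabla S]$ gives
\begin{equation}\label{eq:dr}
\|\nabla r(\theta)\|\le C.
\end{equation}
Finally, all these models have densities that are positive on the same set. The likelihood ratio of any of them to the true one therefore has mean one.

\begin{lemma}\label{lem1}
For nonrandom, uniformly bounded arrays $f_{ij}$ and $h_{ij}$,
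\[
U=\sum_{i=1}^M\sum_{j=1}^J\Big[(y_{ij}-s_{ij})(f_{ij}-h_{ij}P_j)+\frac{y_{ij}h_{ij}\rho_j}{\alpha_0}\Big]=O_p(\sqrt M).
\]
\end{lemma}

\begin{proof}
Add $\lambda(f_{ij}-h_{ij}p_j)$ to utility, with $|\lambda|$ small. By \eqref{eq:lik} and \eqref{eq:logitdet}, the log density without the term $r$ has derivative $U$ at $\lambda=0$. Its second derivative is at most $CM$ in absolute value, by \eqref{eq:bounds} and $|B|\le M$. With \eqref{eq:r}, the log likelihood ratio is at least $\lambda U-C\lambda^2M-C$. Taking $\lambda=\pm M^{-1/2}$ gives $E\exp(\pm U/\sqrt M)\le C$.
\end{proof}

The second lemma is a law of large numbers for equilibrium prices. It compares the market with one in which the goods are independent. Define
\[
\tau_j=e^{-\alpha_0P_j},\quad w_{ij}=e^{\xi_{ij}+x_{ij}'\beta_0},\quad
a_i=\Big(1+\sum_{j=1}^Jw_{ij}\tau_j\Big)^{-1},\quad A_j(a)=\sum_ia_iw_{ij}.
\]
Then $s_{ij}=a_iw_{ij}\tau_j$ and $\sum_is_{ij}=A_j(a)\tau_j$. Also $\tau_j\le\bar\tau$ for a constant $\bar\tau$, $a_i\in[\kappa,1]$, and $A_j(a)/(M\pi_j)\in[\kappa,C]$. Let $\Po(q;\lambda)=e^{-\lambda}\lambda^q/q!$.

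For a fixed vector $A$ in this range, define an auxiliary distribution $Q_A$ of quantities and prices as follows. Let $\gamma_{jq}=e^{-\alpha_0c_{jq}}$ and $K_j(\tau)=\#\{q\ge1:\gamma_{jq}>\tau\}$, which is nonincreasing in $\tau$. With independent unit-rate Poisson processes $N_j$, put
\[
\tau_j=\inf\{\tau\ge0:N_j(A_j\tau)\ge K_j(\tau)\},\qquad q_j=N_j(A_j\tau_j).
\]
The outcome $(q_j,\tau_j)=(q,\gamma_{j,q+1})$ occurs exactly when $N_j(A_j\gamma_{j,q+1})=q$. The outcome $(q,\tau)$ with $\gamma_{j,q+1}<\tau<\gamma_{jq}$ occurs exactly when the $q$th arrival of $N_j$ is at $A_j\tau$. Other outcomes are null. In terms of prices, and with the measure of Section \ref{sec2}, $Q_A$ thus has density
\begin{equation}\label{eq:Q}
\prod_{j=1}^J\Po(q_j;A_j\tau_j)\prod_{j\in B}\alpha_0q_j.
\end{equation}

\begin{lemma}\label{lem2}
There is a nonrandom $A^*$ with $A_j^*/(M\pi_j)\in[\kappa,C]$ for which the following holds. Let $E^*$ denote expectation under $Q_{A^*}$. For every continuous $\phi$ on $[0,\bar\tau]$ and every nonrandom, uniformly bounded array $f_{ij}$,
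\[
\max_i\Big|\sum_{j=1}^J\pi_jf_{ij}\{\phi(\tau_j)-E^*\phi(\tau_j)\}\Big|\to_p0,
\qquad
\frac{|B|-E^*|B|}{M}\to_p0.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: Properties of $Q_A$.} For a given path of $N_j$, the time $\tau_j$ is nonincreasing in $A_j$, and $A_j\tau_j=\inf\{u:N_j(u)\ge K_j(u/A_j)\}$ is nondecreasing in $A_j$. Let $\psi_j(A_j)$ be the mean of $\tau_j$ under $Q_A$. Then $A_j\psi_j(A_j)$ is nondecreasing and
\begin{equation}\label{eq:lip}
|\log\psi_j(A_j)-\log\psi_j(A_j')|\le|\log A_j-\log A_j'|.
\end{equation}

Let $\tau_j^\circ=\inf\{\tau:A_j\tau\ge K_j(\tau)\}$ and $u>0$. If $\tau_j>\tau_j^\circ+u$, then $N_j(A_j(\tau_j^\circ+u))\le A_j\tau_j^\circ$. If $\tau_j<\tau_j^\circ-u$, then $N_j(A_j(\tau_j^\circ-u))\ge A_j\tau_j^\circ$. Both $\tau_j$ and $\tau_j^\circ$ lie in $[0,\bar\tau]$, so Poisson tail bounds give
\[
Q_A(|\tau_j-\tau_j^\circ|>u)\le2\exp\{-A_ju^2/(2\bar\tau)\}.
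\]
For Lipschitz $\phi$, the centered variable $\phi(\tau_j)$ is therefore sub-Gaussian with variance factor $C/(M\pi_j)$. By independence, the centered sum $\sum_j\pi_jf_{ij}\phi(\tau_j)$ has variance factor $C/M$. A continuous $\phi$ is a uniform limit of Lipschitz ones. Hence for each $\delta>0$ and large $M$, the $Q_A$-probability that one of these $M$ sums is more than $\delta$ from its mean is at most $e^{-\kappa_\delta M}$, where $\kappa_\delta>0$ does not depend on $A$. The same holds for $|B|/M$, by Hoeffding's inequality and $J\le CM$.

\emph{Step 2: Comparison of densities.} Sum \eqref{eq:lik} over the assignments with given quantities. By \eqref{eq:logitdet} and $r\le0$, the density of $(q,P)$ is at most
\[
\frac{\per X}{\prod_{j=0}^Jq_j!}\ \prod_{j\in B}\alpha_0q_j.
\]
Here $\per$ is the permanent, and $X$ is the $M\times M$ matrix with $q_j$ copies of the column $(s_{ij})_i$ for $j=0,\dots,J$. We bound it by matrix scaling, as in Barvinok (2016, Chapter 3).

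By Sinkhorn (1964), the positive matrix $X$ can be written $X_{ik}=\sigma_iD_{ik}\sigma_k'$ with positive $\sigma_i,\sigma_k'$ and $D$ doubly stochastic. Assumption \ref{ass2}(iii) gives $D_{ik}D_{i'k'}\le CD_{ik'}D_{i'k}$, since the row and column factors cancel from this ratio. Summing over $i'$ and $k'$ gives $D_{ik}\le C/M$. Each row of $D$ is thus a convex combination of vectors with $m=\lfloor M/C\rfloor$ entries equal to $1/m$ and the rest zero. Bregman's (1973) inequality says that a zero--one matrix with $m$ ones in each row has permanent at most $(m!)^{M/m}$. The permanent is linear in each row, and $m!\le em(m/e)^m$, so
\[
\per D\le(m!)^{M/m}m^{-M}\le M^Ce^{-M}.
\]

Let $X_{+k}$ be the sum of column $k$. Two uses of the inequality of arithmetic and geometric means give
\[
\prod_i\sigma_i\prod_k\frac{\sigma_k'}{X_{+k}}\le\prod_i\sum_k\frac{X_{ik}}{X_{+k}}\le1.
\]
Since $\sum_{j=0}^J\sum_is_{ij}=M$, we conclude that
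\[
\frac{\per X}{\prod_{j=0}^Jq_j!}\le M^C\prod_{j=0}^J\Po\Big(q_j;\sum_is_{ij}\Big).
\]
Drop the factor for $j=0$, which is at most one. The density of $(q,P)$ is then at most $M^C$ times \eqref{eq:Q} evaluated at $A=A(a)$. Write $d(A,A')=\max_j|\log A_j-\log A_j'|$. Changing $A$ by $\epsilon\le1$ in this distance changes \eqref{eq:Q} by a factor of at most $e^{C\epsilon M}$, because $\sum_jq_j\le M$. Thus for every fixed $A$ and every event $\mathcal E$ defined by $(q,P)$,
\begin{equation}\label{eq:compare}
\Pr\{\mathcal E,\ d(A(a),A)\le\epsilon\}\le M^Ce^{C\epsilon M}Q_A(\mathcal E).
\end{equation}

\emph{Step 3: A small net.} For fixed $\epsilon$, the possible values of $A(a)$ have an $\epsilon$-net in the distance $d$ with $e^{o(M)}$ points. This follows from Maurey's sampling argument (Pisier, 1981). Each $A_j(a)/(M\pi_j)$ is an average over $i$ of the numbers $a_iw_{ij}/\pi_j\in[\kappa,C]$. Replace it by the average over $k=\lceil C\epsilon^{-2}\log M\rceil$ randomly drawn consumers, with their $a_i$ rounded to a grid of mesh $\kappa\epsilon$. By Hoeffding's inequality and $J\le CM$, some draw is accurate enough for all $j$ at once. There are at most $(CM/\epsilon)^k=e^{o(M)}$ possible results.

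\emph{Step 4: A fixed point.} Fix $\delta>0$. For each net point $A$, apply \eqref{eq:compare} to the event
\[
\max_i\Big|\sum_jw_{ij}\{\tau_j-\psi_j(A_j)\}\Big|>\delta.
\]
Choose $\epsilon\le\delta$ with $C\epsilon<\kappa_\delta/2$ and add over the net. The total tends to zero. Using \eqref{eq:lip} to pass from the net point to $A(a)$, we find that with probability approaching one
\begin{equation}\label{eq:fp}
\max_i|a_i+F_i(a)-1|\le C\delta,\qquad F_i(a)=a_i\sum_jw_{ij}\psi_j(A_j(a)).
\end{equation}

The map $a\mapsto\big((1+\sum_jw_{ij}\psi_j(A_j(a)))^{-1}\big)_i$ is continuous from $[\kappa,1]^M$ to itself. By Brouwer's theorem there is a nonrandom $a^*$ with $a_i^*+F_i(a^*)=1$ for all $i$. Put $A^*=A(a^*)$.

Define $\Psi_j$ by $\Psi_j'(\log A_j)=A_j\psi_j(A_j)$. It is increasing and convex by Step 1, and $\log A_j(a)$ is convex in $\log a$. So $\sum_j\Psi_j(\log A_j(a))$ is convex in $\log a$, and its gradient is $F$. Monotonicity of this gradient and \eqref{eq:fp} give
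\[
\sum_i(a_i-a_i^*)^2\le\sum_i(a_i-a_i^*)(\log a_i-\log a_i^*)\le C\delta\sum_i|a_i-a_i^*|.
\]
Hence $M^{-1}\sum_i|a_i-a_i^*|\le C\delta$, and so $d(A(a),A^*)\le C\delta$. Since $\delta$ was arbitrary, $d(A(a),A^*)\to_p0$.

Now apply \eqref{eq:compare} with $A=A^*$ and $\epsilon$ small. It shows that every sequence of events with exponentially small $Q_{A^*}$-probability has true probability tending to zero. Step 1 completes the proof.
\end{proof}

\subsection*{Proof of Theorem \ref{thm2}}

\emph{Part (a).} Let $\ell_b(\theta)=\ell(\theta)+b\log\alpha$. The periods are independent. By Theorem \ref{thm1} and \eqref{eq:logitdet}, the exact log likelihood is $\ell_b(\theta)+\sum_tr_t(\theta)$, up to a term free of $\theta$. By \eqref{eq:bounds} and $b\le n$, the second and third derivatives of $\ell_b$ are bounded by $Cn$ on $\Theta$.

Let $\Delta=n^{-1/2}\nabla\ell_b(\theta_0)$. For fixed $h$, \eqref{eq:dr} shows that the log likelihood ratio of $\theta_0+h/\sqrt n$ to $\theta_0$ is
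\begin{equation}\label{eq:lan}
h'\Delta-\frac1{2n}h'H(\theta_0)h+O\big(n^{-1/2}+\sqrt{T/M}\big),
\end{equation}
where the bound on the remainder is nonrandom.

Each consumer's contribution to $-\nabla^2\ell(\theta_0)$ in a period is the variance of $z_{ijt}$ under her choice probabilities, with $z_{i0t}=0$. This is a Lipschitz function of finitely many bounded sums $\sum_j\pi_jf_{ij}\phi(\tau_j)$, with $\phi(\tau)=\tau(\log\tau)^k$ and $k\le2$. Lemma \ref{lem2} and boundedness therefore give $H(\theta_0)/n-E[H(\theta_0)]/n\to_p0$.

Take a subsequence on which $E[H(\theta_0)]/n\to V$. The matrix $V$ is positive definite by hypothesis. The exponential of \eqref{eq:lan} has mean one and $H(\theta_0)/n$ is bounded. So $E\exp(h'\Delta)$ is bounded for every $h$, and applying this to $2h$ shows that $\exp(h'\Delta)$ is uniformly integrable. It follows that $E\exp(h'\Delta)\to\exp(h'Vh/2)$ for every $h$. Thus $\Delta\to_dN(0,V)$, and \eqref{eq:lan} is local asymptotic normality.

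The concave function $\ell_b(\theta_0+h/\sqrt n)-\ell_b(\theta_0)$ equals $h'\Delta-h'Vh/2+o_p(1)$, uniformly for bounded $h$. Hence $\sqrt n(\hat\theta-\theta_0)=V^{-1}\Delta+o_p(1)$. This is the expansion that characterizes efficient regular estimators (van der Vaart, 1998, Chapter 8). Also $H(\hat\theta)/n\to_pV$. Every subsequence has a further subsequence of this kind, which proves (a).

\emph{Part (b).} With probability approaching one, a ball of fixed radius around $\hat\theta$ lies in $\Theta$ and $H(\theta)\ge\kappa nI$ on it. By concavity and boundedness of $\Theta$, we then have $\ell_b(\hat\theta)-\ell_b(\theta)\ge\kappa n\|\theta-\hat\theta\|^2$ on all of $\Theta$. Since $\ell(\tilde\theta)\ge\ell(\hat\theta)$,
\[
\kappa n\|\tilde\theta-\hat\theta\|^2\le b(\log\hat\alpha-\log\tilde\alpha)\le Cb\|\tilde\theta-\hat\theta\|.
\]
This gives the upper bound and settles the case $b=0$.

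For the lower bound, note that $\nabla\ell(\hat\theta)=-b\iota/\hat\alpha$. Let $\delta$ be a small constant multiple of $b/n$. Concavity and the bound on second derivatives give
\[
\frac b{\hat\alpha}(\hat\alpha-\tilde\alpha)\ge\ell(\tilde\theta)-\ell(\hat\theta)
\ge\ell(\hat\theta-\delta\iota)-\ell(\hat\theta)\ge\frac{\delta b}{\hat\alpha}-Cn\delta^2\ge\kappa\frac{b^2}n.
\]
The two equivalences follow from these bounds and (a). If $b/n\to_p0$, then $\tilde\theta$ is interior with probability approaching one, and
\[
b\iota/\hat\alpha=\nabla\ell(\tilde\theta)-\nabla\ell(\hat\theta)=-\{H(\theta_0)+o_p(n)\}(\tilde\theta-\hat\theta).
\]
This gives \eqref{eq:bias}.

\emph{Part (c).} Take a good with the stated properties, and let $K\le C$ be its number of units. The intervals $(\gamma_{j,q+1},\gamma_{jq})$ for $q=1,\dots,K$ cover $(0,\gamma_{j1})$ up to finitely many points. The $q$th arrival of $N_j$ has density $\Po(q-1;u)$, so
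\[
Q_{A^*}(j\in B)\ge\int_0^{A_j^*\gamma_{j1}}\min_{0\le q<K}\Po(q;u)\,du\ge\kappa,
\]
because $A_j^*\gamma_{j1}$ is bounded away from zero. Hence $E^*|B_t|\ge\kappa M$ in every period, and Lemma \ref{lem2} gives the claim. \qed

\subsection*{Proof of Theorem \ref{thm3}}

\emph{Step 1: The moment at a fixed $\theta$.} Define
\[
R(\theta)=\frac1M\sum_{t\ne t'}\sum_{i,j}y_{ijt}y_{i0t'}e^{\theta'z_{ijt'}}\rho_{jt}\ge0,
\qquad
G_{it}=\sum_{j=1}^Js_{ijt}e^{\theta'z_{ijt'}}(z_{ijt}-z_{ijt'}).
\]
The two periods are independent. Condition on period $t'$ and put $h_{ij}=y_{i0t'}e^{\theta'z_{ijt'}}$. Both $h_{ij}$ and $h_{ij}z_{ijt'}$ are bounded, because prices are bounded below and $\alpha\ge\kappa$. Apply Lemma \ref{lem1} to period $t$, one coordinate at a time. For the coordinates of $\beta$, take $f_{ij}=h_{ij}(x_{ijt}-x_{ijt'})$ and no price term. For the last coordinate, take $f_{ij}=h_{ij}P_{jt'}$ and this $h_{ij}$. We obtain
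\[
\sum_{i,j}y_{ijt}h_{ij}\Big(z_{ijt}-z_{ijt'}+\frac{\rho_{jt}}{\alpha_0}\iota\Big)=\sum_iy_{i0t'}G_{it}+O_p(\sqrt M).
\]

Next condition on period $t$ instead. By \eqref{eq:bounds}, each coordinate of $G_{it}$ is a sum of at most two terms $\sum_j\pi_jf_{ij}\phi(\tau_{jt'})$. Here $f_{ij}$ is bounded and $\phi(\tau)$ is $\tau^{\alpha/\alpha_0}$ or $\tau^{\alpha/\alpha_0}\log\tau$. Lemma \ref{lem2} gives bounded vectors $\bar G_{it}$, depending only on period $t$, with $\max_i\|G_{it}-\bar G_{it}\|\to_p0$. Lemma \ref{lem1} for period $t'$, with $f_{ij}=-\bar G_{it}$ and no price term, gives $\sum_i(y_{i0t'}-s_{i0t'})\bar G_{it}=O_p(\sqrt M)$. Therefore $g(\theta)-\bar g(\theta)\to_p0$, where
\[
\bar g(\theta)=\frac1M\sum_{t\ne t'}\sum_is_{i0t'}G_{it}+\Big(\frac1\alpha-\frac1{\alpha_0}\Big)R(\theta)\,\iota.
\]

\emph{Step 2: Uniformity.} On $\Theta$, the derivatives of $g$ and $\bar g$ are bounded by $C+CM^{-1}\sum_{i,j,t}y_{ijt}|P_{jt}|$. This is $O_p(1)$, by Lemma \ref{lem1} with $f_{ij}=0$ and $h_{ij}=1$, together with \eqref{eq:bounds} and $P_{jt}\ge-C$. Since $\Theta$ is compact, $\sup_\Theta\|g-\bar g\|\to_p0$.

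\emph{Step 3: Identification.} The weight
\[
\Omega_{ij}=s_{ijt}s_{i0t'}e^{\theta_0'z_{ijt'}}=s_{i01}s_{i02}\,e^{\xi_{ij}+\theta_0'(z_{ij1}+z_{ij2})}
\]
is the same for both orderings of the periods. With $\vartheta=\theta-\theta_0$, it follows that
\[
\bar g(\theta)=-\frac1M\sum_{i,j}\Omega_{ij}\big(e^{\vartheta'z_{ij1}}-e^{\vartheta'z_{ij2}}\big)(z_{ij1}-z_{ij2})
-\frac{\alpha-\alpha_0}{\alpha\alpha_0}R(\theta)\,\iota.
\]
Thus $\bar g(\theta_0)=0$, and every term of $-\vartheta'\bar g(\theta)$ is nonnegative.

When $P_{j1},P_{j2}\le\bar p$, the regressors are bounded and $\Omega_{ij}\ge\kappa\pi_j$. The $(i,j)$ term is then at least $\kappa M^{-1}\pi_j\{\vartheta'(z_{ij1}-z_{ij2})\}^2$. By Assumption \ref{ass3}, with probability approaching one $-\vartheta'\bar g(\theta)\ge\kappa\|\vartheta\|^2$ on all of $\Theta$, and so $\|\bar g(\theta)\|\ge\kappa\|\theta-\theta_0\|$. Finally,
\[
\kappa\|\check\theta-\theta_0\|\le\|g(\check\theta)\|+o_p(1)\le\|g(\theta_0)\|+o_p(1)=o_p(1),
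\]
which proves the theorem. \qed

\end{document}
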